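# A SHORT PROOF OF A SPECTRAL THEOREM FOR PRECONDITIONED NONNEGATIVE LEAST-SQUARES SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of a theorem of Bellavia, Gondzio and Morini on the preconditioned augmented matrices of full-rank or regularized nonnegative least-squares problems with $n$ unknowns. After a change of sign, the matrix and its preconditioner differ by $R^TR$, where $R$ has $n$ rows. This one factorization yields the count of the unit eigenvalues, as well as the formula and the location of the other eigenvalues.

**1. Introduction.** The matrices studied in this note arise from the problem

$$\min_{x\ge 0}\ \frac12\|Ax-b\|_2^2+\frac{\mu}{2}\|x\|_2^2, \tag{1.1}$$

with $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$, $m\ge n$ and $\mu\ge0$. Throughout, as in [2], either $\mu>0$ or $A$ has full column rank.

Bellavia, Gondzio and Morini [1, 2] solve (1.1) by a Newton-like method based on the affine scaling of Coleman and Li [4]. Its steps are computed from an indefinite system with matrix $\mathcal A$ and preconditioner $\mathcal P$. The analysis of $\mathcal P^{-1}\mathcal A$ in [1] covered the real eigenvalues for $\mu=0$. The complete result is [2, Theorem 5.1]. It bounds from below the number of unit eigenvalues, places the others in the right half-plane, and expresses them in terms of their eigenvectors.

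The only earlier proof of the complete result that we know is the one in [2]. It first solves the block equations for the eigenvalue one. For the other eigenvalues it derives two scalar equations and adds them. It then shows that two quadratic forms are positive, by two arguments by contradiction, each of which returns to the analysis of the eigenvalue one.

Here we write the eigenvalue problem as $R^TRz=(\lambda-1)Kz$, with $K$ nonsingular and $R$ rectangular. The unit eigenvalues are counted by subtracting the number of rows of $R$ from its number of columns. All the remaining claims are read off from $\|Rz\|_2^2$.

The ingredients are known. Negating the second block row of a saddle-point matrix is a standard device, see [3, 6]. Gillis, Mehrmann and Sharma [5, Lemma 2] use a Rayleigh quotient to locate the eigenvalues of dissipative Hamiltonian pencils. Applied to our reformulation, their lemma would give $Re(\lambda)\ge1$ and a criterion for equality. The scalar identity that we reach is equation (5.10) of [2], and is the formula of the theorem with the denominator cleared. Our contribution is to use the factor $R$ to shorten the argument around this identity. None of the cited results is used in the proofs.

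Section 2 defines the matrices. Section 3 contains the theorem, its proof and a sharper form of the accompanying eigenvalue bounds of [2].

**1.1. Notations.** A single iteration is considered, so the iteration index $k$ of [2] is dropped. The conjugate transpose of $z$ is $z^H$. For symmetric matrices, $X\preceq Y$ means that $Y-X$ is positive semidefinite. Numbers of statements and equations in [2] refer to its preprint version.

**2. The augmented matrix and the preconditioner.** At each iteration the method supplies three diagonal matrices of order $n$. The scaling $D$ has positive diagonal entries, while $E=diag(e_i)$ and the regularization $\Delta=diag(\delta_i)$ have nonnegative entries. Only these signs matter here, so two-sided bounds are covered as well. (In [2, (3.2)] the condition $g_i\ge0$ is understood in both alternatives, since the proof in [2] also relies on the sign of $E$.) Let

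$$W=(D+E)^{-1}=diag(w_i),\qquad S=(WD)^{1/2}=diag(s_i),\qquad C=WE+(\mu I+\Delta)S^2 .$$

Then $s_i>0$ and $s_i^2+w_ie_i=1$ for all $i$.

Fix $\tau\in(0,1)$. The preconditioner is used when the set $\mathcal L=\{i:\ s_i^2\ge1-\tau\}$ has $n_1\ge1$ elements. Let $A_1$ consist of the columns of $A$ indexed by $\mathcal L$, and $A_2$ of the other $n-n_1$ columns. Diagonal matrices are split in the same way. The definition of $\mathcal L$ gives

$$S_1^2\succeq(1-\tau)I,\qquad (WE)_1\preceq\tau I,\qquad C_2\succeq\tau I. \tag{2.1}$$

With the abbreviations

$$B=A_1S_1,\qquad T=((\mu I+\Delta)S^2)_1,\qquad V=(WE)_1,\qquad Q=A_2S_2C_2^{-1}S_2A_2^T,$$

the matrices (5.6) and (5.7) of [2] are

$$\mathcal A=\begin{pmatrix}I+Q&B\\B^T&-(T+V)\end{pmatrix},\qquad \mathcal P=\begin{pmatrix}I&B\\B^T&-T\end{pmatrix}. \tag{2.2}$$

If $n_1=n$, the blocks with subscript 2 are absent and $Q=0$.

The matrix $\mathcal P$ is nonsingular because its Schur complement $-(T+B^TB)$ is negative definite. Indeed, $T$ is positive definite if $\mu>0$, and $B$ has full column rank otherwise.

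**3. Spectral properties of the preconditioned matrix.** We now state and prove Theorem 5.1 of [2]. We include the inequality $Re(\lambda)>1$ for the nonunit eigenvalues, which is obtained there within the proof.

THEOREM 3.1. *For the matrices in (2.2), $\mathcal P^{-1}\mathcal A$ has the eigenvalue one with multiplicity at least $m-n+n_1$, and every other eigenvalue has real part greater than one.*

*Let $z=(u^T,v^T)^T$, $u\in\mathbb C^m$, $v\in\mathbb C^{n_1}$, be an eigenvector for the eigenvalue $\lambda=1+\gamma$, and set*

$$\alpha=u^HQu+v^HVv,\qquad \beta=u^Hu+v^HTv,\qquad Z=Im(u^HBv).$$

*Then*

$$Re(\gamma)=\frac{\alpha\beta}{\beta^2+4Z^2},\qquad Im(\gamma)=-\frac{2\alpha Z}{\beta^2+4Z^2} \tag{3.1}$$

*whenever the denominator is nonzero, and this is always the case if $\lambda\ne1$.*

*Proof.* Negating the second block row turns $\mathcal P$ into $K$ and $\mathcal A$ into $K+R^TR$, where

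$$K=\begin{pmatrix}I&B\\-B^T&T\end{pmatrix},\qquad R=\begin{pmatrix}C_2^{-1/2}S_2A_2^T&0\\0&V^{1/2}\end{pmatrix}\in\mathbb R^{n\times(m+n_1)} .$$

Hence $\mathcal P^{-1}\mathcal A=I+K^{-1}R^TR$. This matrix is the identity on the null space of $R$, which has dimension at least $m+n_1-n$.

An eigenvector satisfies $R^TRz=\gamma Kz$, so

$$\alpha=\|Rz\|_2^2=\gamma\,z^HKz=\gamma\,(\beta+2iZ), \tag{3.2}$$

and division gives (3.1) whenever $\beta+2iZ\neq0$.

If $\lambda\ne1$, then $z$ is outside the null space of $R$, so $\alpha>0$. Also $\beta>0$, since $\beta=0$ would give $u=0$, hence $Z=0$, and the right-hand side of (3.2) would vanish. Thus (3.1) applies and $Re(\gamma)>0$. □

The proviso on the denominator is implicit in [2]. It excludes only those eigenvectors for $\lambda=1$ at which (3.1) reads $0/0$. An example is $m=n=1$, $A=1$, $\mu=0$, $E=\Delta=0$ and $z=(0,1)^T$. There are no such eigenvectors when $T$ is positive definite, and (3.2) holds in every case.

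The theorem is used in [2, Corollary 5.1] to bound $|\gamma|$ for two choices of $\Delta$. Taking reciprocals in (3.2) gives these bounds in a sharper form. Discs of the kind obtained below are familiar from the analysis of shift-splitting preconditioners, see e.g. [7].

COROLLARY 3.1. *If $\rho>0$ satisfies $Q\preceq\rho I$ and $V\preceq\rho T$, then every eigenvalue $1+\gamma$ of $\mathcal P^{-1}\mathcal A$ satisfies*

$$\left|\gamma-\frac\rho2\right|\le\frac\rho2, \tag{3.3}$$

*and in particular $|\gamma|\le\rho$. If $\delta_i=\delta>0$ for all $i\in\mathcal L$, one may take*

$$\rho=\max\left\{\frac{\|A_2S_2\|_2^2}{\tau},\ \frac{\tau}{(\mu+\delta)(1-\tau)}\right\}. \tag{3.4}$$

*If $\mu+\delta_i\ge w_ie_i$ for all $i\in\mathcal L$, one may take*

$$\rho=\max\left\{\frac{\|A_2S_2\|_2^2}{\tau},\ \frac{1}{1-\tau}\right\}. \tag{3.5}$$

*Proof.* Inequality (3.3) is clear for $\gamma=0$. Otherwise $0<\alpha\le\rho\beta$, and (3.2) gives $Re(1/\gamma)=\beta/\alpha\ge1/\rho$. This says that $|\gamma|^2\le\rho\,Re(\gamma)$, which is (3.3).

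By (2.1), we have $Q\preceq\tau^{-1}\|A_2S_2\|_2^2\,I$ and $T\succeq(1-\tau)(\mu I+\Delta)_1$. Now (3.4) follows from $V\preceq\tau I$, and (3.5) from $V\preceq(\mu I+\Delta)_1$. □

The regularization rule (5.13) of [2] satisfies the hypothesis of (3.5). The bounds on $|\gamma|$ given in [2] have the sum of the two terms where (3.4) and (3.5) have their maximum.

**4. Conclusions.** The spectral theorem of [2] follows in a few lines from the representation $\mathcal P^{-1}\mathcal A=I+K^{-1}R^TR$, under the original assumptions. The null space of $R$ supplies the unit eigenvalues, and the positivity of $\|Rz\|_2^2$ outside it settles all the others.
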